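# How Far Can Skills Explain Data Mixing Scaling Laws?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai and Zheng (2026) explain data mixing laws by identifying the eigenvectors of a linear regression model with the skills of the Quantization Model. They assume commuting covariances and disjoint tails, and propose modeling overlap as the next step. We study how much that step can achieve. We keep their isotropic teacher and top-$N$ sketch, assume power-law spectra with a common exponent $\alpha>1$, and allow skills with arbitrary frequencies and overlap. We measure the factor by which the best skill model misjudges, across mixtures, the model size needed to reach a vanishing capacity loss.

For two domains this factor is exactly $1$, whether or not the covariances commute. For three domains it can exceed $1$. For $K$ domains its worst case lies between $(K/3)^{1/16}$ and $O_\alpha(\sqrt K)$. Our main result is tight: if the covariances share invariant blocks of dimension at most $d$, and $K$ is unrestricted, the worst case is $\Theta_\alpha(d/\log d)$. The lower bound rests on a dimension-free comparison inequality for nonnegative functions of Gaussian vectors. The upper bound builds skills from locality-sensitive hashing.

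## 1 Introduction

Two accounts of neural scaling laws are in wide use. In the Quantization Model, a network learns discrete skills in order of frequency (Michaud et al., 2023). In the linear regression model, it learns covariance eigenvectors in order of eigenvalue (Lin et al., 2024; Bordelon et al., 2024). On one domain the two describe model capacity in the same way, since each eigenvector can be called a skill.

Dai and Zheng (2026) carry this identification over to mixtures of $K$ domains. In their framework, domains compete for capacity by supplying skills of different value. The derivation assumes that all covariances have a common eigenbasis and that rare skills belong to one domain each. They argue that overlap has a mild effect, and list its explicit treatment as future work.

Without a common eigenbasis, the eigenvectors rotate as the mixture changes. This alone does not refute the skill picture, because some other list of skills might produce the same losses. We therefore ask: **how well can the best fixed list of skills, with any overlap, reproduce the mixing law of linear regression?**

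We study corpora whose mixtures have power-law spectra with one exponent $\alpha>1$. The error of a skill model is its *distortion*: the asymptotic factor by which it misjudges required model sizes across mixtures, after the best choice of units.

**Table 1.** Worst-case distortion over power-law corpora. The value $1$ means asymptotic agreement. Common eigenbases correspond to $d=1$.

| Skill models allowed | Two domains | $K$ domains | Block size $d$, any $K$ |
|---|---|---|---|
| Shared head, disjoint tails | $2$ | $K$ | unbounded |
| Arbitrary overlap | $1$ | between $(K/3)^{1/16}$ and $O_\alpha(\sqrt K)$ | $\Theta_\alpha(d/\log d)$ for $d\ge2$ |

Within this setting we prove four results.

- **Two domains always have a skill explanation.** One skill model reproduces the leading capacity and bias terms of both domains, at every interior mixture (Theorem 4.2).
- **Three domains need not have one.** All skill models obey an inequality among seven mixtures, which $2\times2$ blocks violate. The violation can grow polynomially in $K$ (Theorem 4.3).
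- **The optimal dependence on block size is $d/\log d$.** Calling each block one skill gives distortion at most $d$. Arbitrary overlap gains a logarithmic factor, and in the worst case no more (Theorem 4.4).
- **Two model sizes expose the failure.** On the hard examples with large $d$, no skill model is accurate for all mixtures at both $N$ and $32N$, once $N$ is large (Theorem 5.1).

In every hard example, each domain has nonzero eigenvalues exactly $k^{-\alpha}$, $k\ge1$. The single-domain spectra therefore give no warning. These results do not contradict Dai and Zheng's theorems. They limit how far the skill description extends beyond the assumptions of those theorems.

## 2 Related Work

**Data Mixing Laws.** Ye et al. (2025), Shukor et al. (2025), and Li et al. (2026) fit parametric laws to training runs. Medvedev et al. (2025) show that training proportions should generally differ from test proportions. Wu et al. (2026) characterize the minimax risk of mixed regression for general covariances, and derive explicit scaling laws for two aligned domains. The closest work is Dai and Zheng (2026), who prove the correspondence between regression and skills for disjoint tails. We know of no earlier bounds on the best approximation of these laws by overlapping skills.

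**Commutative Descriptions of Matrices.** Heinävaara (2023) proved that every two-dimensional subspace of a Schatten class embeds isometrically into $L_p$. Our two-domain result is an application of that theorem. Heinävaara (2022) showed that isometric embedding fails in dimension three for $p\in[1,\infty)\setminus\{2\}$. Our question is quantitative and concerns $p<1$, positive matrices, and nonnegative coefficients. Related gaps occur between quantum and classical auxiliary systems (Beigi and Gohari, 2014) and between submodular and coverage functions (Devanur et al., 2013).

**Techniques.** Several ingredients come from earlier work.

- The seven-mixture inequality is a Hornich–Hlawka inequality for Bernstein functions (Ressel, 2015). Our $\sqrt K$ bound uses the normalization behind Lozanovskii's (1969) factorization.
- Random low-dimensional subspaces serve as samplers in Klartag and Regev (2011) and Dughmi et al. (2024).
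- Our Gaussian comparison resembles Kahane's (1985) convexity inequality, which treats exponentials rather than general functions. Its proof uses weighted sums of derivatives, as in work on polynomial threshold functions (O'Donnell et al., 2020).
- The upper bound in $d$ uses the hash of Datar et al. (2004), greedy ball selection in the style of Mettu and Plaxton (2003), and the classical volume bound for covering an ellipsoid.

## 3 Preliminaries and Problem Description

Fix $\alpha>1$ and write
$$p=1/\alpha,\qquad a=1-p,\qquad q=\alpha-1=a/p .$$
Unsubscripted constants $c,C>0$ depend only on $\alpha$ and may change between lines.

### 3.1 The Two Models

**Linear Regression Model.** A *corpus* $\mathbf A=(A_1,\dots,A_K)$ consists of positive semidefinite trace-class covariances on $\ell^2$. For $h\in\mathbb R_+^K$ put $H(h)=\sum_i h_iA_i$. A *mixture* is a point $h\in\Delta^{K-1}$.

Labels come from a shared linear teacher with isotropic prior. A model of size $N$ keeps the top $N$ eigenvectors of $H(h)$, with ties broken arbitrarily. If $P$ projects onto them, the capacity loss on domain $i$ and its mixture average are
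$$L_i(h,N)=\operatorname{tr}\big(A_i(I-P)\big),\qquad F(h,N)=\sum_i h_iL_i(h,N)=\sum_{k>N}\lambda_k(H(h)).$$
Here $L_i$ is Dai and Zheng's approximation term. By Ky Fan's principle, $F(h,N)$ is also the least capacity loss on target $h$ over all training mixtures.

Their bias term, without truncation and at intrinsic time $t=\eta_0D$, is
$$\operatorname{Bias}_i(h,t)=\operatorname{tr}\big(A_ie^{-2tH(h)}\big).$$
We do not analyze the variance term of SGD.

**Quantization Model with Overlap.** A *skill model* is any summable sequence $v_1,v_2,\dots\in\mathbb R_+^K$. The entry $v_{k,i}$ is the frequency of skill $k$ in domain $i$, multiplied by the cost of missing it. A model of size $N$ learns the $N$ skills with largest $\langle h,v_k\rangle$. Equivalently, a skill model is a diagonal corpus. We mark its losses with a hat. It has *disjoint tails* if all but finitely many $v_k$ have at most one nonzero entry.

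### 3.2 Problem Setup

A corpus is a *power-law corpus* if the limit
$$\Phi(h)=\lim_{k\to\infty}k\,\lambda_k(H(h))^p\in(0,\infty)$$
exists for every nonzero $h\in\mathbb R_+^K$. We call $\Phi$ its *profile*. Let $N_\varepsilon(h)$ be the least $N$ with $F(h,N)\le\varepsilon$. Then
$$F(h,N)\sim\frac{\Phi(h)^\alpha}{qN^q},\qquad N_\varepsilon(h)\sim\Phi(h)^{1/a}(q\varepsilon)^{-1/q}.\tag{1}$$

**Definition 3.1.** The *distortion* of a skill model relative to $\mathbf A$ is the infimum of $c_2/c_1$ over $0<c_1\le c_2<\infty$ such that, for every mixture $h$,
$$c_1\le\liminf_{\varepsilon\to0}\frac{\widehat N_\varepsilon(h)}{N_\varepsilon(h)}\le\limsup_{\varepsilon\to0}\frac{\widehat N_\varepsilon(h)}{N_\varepsilon(h)}\le c_2 .$$
We write $\kappa(\mathbf A)$ for the infimum of the distortion over all skill models.

The skill model may be chosen with full knowledge of $\mathbf A$. It need not follow a power law itself.

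A corpus has *block size at most $d$* if $\ell^2$ is an orthogonal sum of subspaces of dimension at most $d$, each invariant under every $A_i$. Dai and Zheng assume $d=1$.

Our hard examples are generated by unit vectors $x_1,\dots,x_K\in\mathbb R^d$:
$$A_i=\bigoplus_{k\ge1}k^{-\alpha}x_ix_i^\top,\qquad \Phi(h)=\operatorname{tr}\Big(\sum_i h_ix_ix_i^\top\Big)^p.\tag{2}$$
The formula for $\Phi$ holds because $H(h)$ has $\lambda^{-p}\Phi(h)+O(d)$ eigenvalues above $\lambda$.

## 4 Limits of the Skill Framework for Data Mixing

### 4.1 Reduction to Profiles

A *skill profile* is a finite function of the form
$$\Psi(h)=\int\langle h,v\rangle^p\,d\mu(v),$$
where $\mu$ is a positive measure on $\mathbb R_+^K$. Disjoint tails correspond to $\Psi(h)=\sum_i b_ih_i^p$.

**Proposition 4.1.** For every power-law corpus,
$$\kappa(\mathbf A)^a=\inf\{R:\ \Psi\le\Phi\le R\Psi\text{ for some skill profile }\Psi\}.$$
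If only disjoint tails are allowed, the worst-case distortion over power-law corpora with $K$ domains is exactly $K$.

The proof is in Appendix A.

### 4.2 Two Domains

**Theorem 4.2.** Every power-law corpus with $K=2$ has a skill model of distortion $1$. For this model, every mixture with $h_1,h_2>0$, and $i=1,2$,
$$\lim_{N\to\infty}\frac{\widehat L_i(h,N)}{L_i(h,N)}=\lim_{t\to\infty}\frac{\widehat{\operatorname{Bias}}_i(h,t)}{\operatorname{Bias}_i(h,t)}=1 .$$

Thus these leading terms cannot distinguish the two accounts on any pair of domains. The proof is in Appendix B.

### 4.3 Three or More Domains

Every skill profile on three domains satisfies
$$\sum_{i<j}\Psi(e_i+e_j)\le\sum_i\Psi(e_i)+\Psi(e_1+e_2+e_3).\tag{3}$$
Intuitively, inclusion–exclusion counts the skills common to all three domains, and that count cannot be negative.

Now take three planar unit vectors at mutual angles of $120^\circ$ in (2). Any two already span the plane, so the third adds little. For $\alpha=2$, evaluating (3) on $\Phi$ gives about $5.80$ on the left and $5.45$ on the right. Tensor products amplify this violation.

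**Theorem 4.3.**

1. For every $K\ge3$, some corpus of the form (2) with $K$ domains has
$$\kappa(\mathbf A)\ge(4/3)^{\lfloor\log_3K\rfloor/4}\ge(K/3)^{1/16}.$$
For $K=3$ its block size is $2$.
2. Every power-law corpus with $K$ domains has $\kappa(\mathbf A)\le2^{1/a}\sqrt K$. This bound is met by a skill model in which each domain either keeps a private tail or joins one common tail.

So one shared tail already reduces the worst case from $K$ to $O(\sqrt K)$, while no overlap pattern makes it subpolynomial. The proof is in Appendix B.

### 4.4 The Sharp Bound

Let $\kappa^*(d)$ be the supremum of $\kappa(\mathbf A)$ over power-law corpora with block size at most $d$ and any finite number of domains.

**Theorem 4.4 (Main Theorem).** For every $d\ge2$,
$$c\,\frac d{\ln d}\le\kappa^*(d)\le C\,\frac d{\ln d}.$$
The lower bound holds for a corpus of the form (2) with $K\le e^{Cd\ln d}$. Moreover, for each $\delta>0$ and infinitely many $d$, some corpus of the form (2) has $K\le d^{O_{\alpha,\delta}(1)}$ and $\kappa(\mathbf A)\ge d^{1-\delta}$.

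**Lower Bound.** We take one domain for each direction in a fine net of the sphere. A skill then becomes an arbitrary nonnegative function of direction. We control all such functions at once with the following inequality.

**Theorem 4.5 (Gaussian Comparison).** Let $X_1,\dots,X_m$ be jointly Gaussian standard vectors in $\mathbb R^d$, with $\mathbb EX_jX_l^\top=\gamma_{jl}I$ and $|\gamma_{jl}|\le1/(2\alpha+1)$ for $j\ne l$. Let $Y_j=(g_0+g_j)/\sqrt2$, where $g_0,\dots,g_m$ are independent standard Gaussian vectors. Then every bounded measurable $f:\mathbb R^d\to\mathbb R_+$ satisfies
$$\mathbb E\Big(\frac1m\sum_jf(Y_j)\Big)^p\le8^a\,\mathbb E\Big(\frac1m\sum_jf(X_j)\Big)^p .$$

The constant is independent of $m$ and $d$, and $f$ need not be monotone or smooth.

Take $m=d$. The weakly correlated $X_j$ can be placed in a subspace of dimension $O(\ln d)$. The strongly correlated $Y_j$ spread a constant share of their energy over $\Omega(d)$ dimensions. Regression therefore needs much more capacity for the mixture of the $Y_j$. By Theorem 4.5, every skill model finds that mixture at most a constant factor harder on average. Appendix C gives the details.

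**Upper Bound.** Skills obtained by hashing nearby directions together can estimate a clustering cost. A set of effective dimension $r$ is well described by $e^{O(r)}$ clusters. With about $\sqrt d$ clusters, skills can therefore distinguish dimension below $c\ln d$ from dimension near $d$. Appendix D turns this into the logarithmic gain.

## 5 Extrapolation to Unseen Scales

Dai and Zheng fit their law at a small scale and apply it at a larger one. On our hard corpus, the capacity term of any skill model fails over a constant range of sizes.

**Theorem 5.1.** Let $\mathbf A$ be the corpus with $K\le e^{Cd\ln d}$ from Theorem 4.4. There is $N_0=N_0(\alpha,d)$ such that, for every $N\ge N_0$ and every skill model,
$$\min_{h\in\Delta^{K-1}}\frac{\widehat F(h,32N)}{F(h,32N)}\le C\Big(\frac{\ln^2d}{d}\Big)^{\alpha-1}\max_{h\in\Delta^{K-1}}\frac{\widehat F(h,N)}{F(h,N)} .$$

In particular, a skill model that fits all mixtures within a factor of two at size $N$ underestimates some loss at size $32N$ by a factor $\Omega((d/\ln^2d)^{\alpha-1})$. The proof is in Appendix E.

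## 6 Conclusion and Future Work

For power-law corpora, overlapping skills reproduce the leading capacity law of regression on any two domains. From three domains onward, the two accounts can make different predictions. The largest discrepancy is $\Theta_\alpha(d/\log d)$ in the block size $d$. Three questions remain.

**The Exponent in $K$.** Our lower and upper exponents, $1/16$ and $1/2$, do not match.

**Unequal Exponents.** Our upper bounds assume a common $\alpha$. Domains with different exponents call for a comparison beyond leading order.

**Measurements on Real Corpora.** Our bounds are worst-case statements. Since $\Phi$ is homogeneous, (1) expresses (3) through the loss prefactors of seven mixtures. Measuring those prefactors would test the skill account without identifying any skills.

## Appendix A: Profiles

We use standard facts about positive semidefinite matrices (Bhatia, 1997). The function $X\mapsto\operatorname{tr}X^p$ is monotone, concave, and subadditive, and does not increase under compression. The map $X\mapsto X^{-a}$ is operator decreasing on positive definite matrices.

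For $Z\ge0$ and $\Omega>0$ on any measure space, Hölder's inequality gives
$$\frac{(\int Z)^{1+a}}{(\int Z^2)^a}\le\int Z^p\le\Big(\int Z\Omega^{-q}\Big)^p\Big(\int\Omega\Big)^a.\tag{4}$$
In particular, $\operatorname{tr}X^p\le(\operatorname{rank}X)^a(\operatorname{tr}X)^p$.

By homogeneity, the measure of a skill profile can be placed on $\Delta^{K-1}$, where its mass is $\Psi(\mathbf 1)$. Hence every sequence of skill profiles that is bounded at $\mathbf 1$ has a subsequence converging pointwise to a skill profile. We refer to this as *compactness*.

### A.1 Proof of Proposition 4.1

**Step 1: Every skill profile is realized.** Write $\Psi(h)=m\int\langle h,u\rangle^pd\pi(u)$, with $\pi$ a probability measure on the simplex. Choose a sequence $u_k$ in the support of $\pi$ whose empirical measures converge to $\pi$. Set $v_k=(m/k)^\alpha u_k$.

For a mixture $h$ and $n=m\lambda^{-p}$,
$$\#\{k:\langle h,v_k\rangle>\lambda\}=\#\{k\le n:k/n<\langle h,u_k\rangle^p\}.$$
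The pairs $(k/n,u_k)$ equidistribute with respect to the product of Lebesgue measure and $\pi$. The boundary of the counted region has measure zero, so the count is asymptotic to $\lambda^{-p}\Psi(h)$. The model thus has profile $\Psi$. If $\Psi\le\Phi\le R\Psi$, its distortion is at most $R^{1/a}$ by (1).

**Step 2: Every accurate skill model yields a skill profile.** Suppose $(v_k)$ satisfies Definition 3.1 with constants $c_1,c_2$. Define
$$G(h,\lambda)=\sum_k\min\{\langle h,v_k\rangle,\lambda\}=\min_{N\ge0}\big(\widehat F(h,N)+\lambda N\big)=\inf_{\varepsilon>0}\big(\varepsilon+\lambda\widehat N_\varepsilon(h)\big).\tag{5}$$
We have $\inf_\varepsilon(\varepsilon+u(q\varepsilon)^{-1/q})=u^a/a$. As $\lambda\to0$, only small $\varepsilon$ matter in (5). By (1), all limit points of $a\lambda^{-a}G(h,\lambda)$ therefore lie in $[c_1^a\Phi(h),c_2^a\Phi(h)]$.

For a mixture $h$, compare
$$S_\tau(h)=\sum_{k:\|v_k\|_1>\tau}\langle h,v_k\rangle^p,\qquad I_\tau(h)=pa\int_\tau^\infty G(h,\lambda)\lambda^{p-2}\,d\lambda .$$
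We use the identity $x^p=pa\int_0^\infty\min\{x,\lambda\}\lambda^{p-2}d\lambda$. A skill with $\|v_k\|_1>\tau$ contributes at most $\tau^p$ to $|S_\tau-I_\tau|$. Any other skill contributes at most $\tau^{-a}\|v_k\|_1$. Hence
$$|S_\tau(h)-I_\tau(h)|\le\tau^{-a}G(\mathbf 1,\tau)=O(1).$$
As $\tau\to0$, all limit points of $S_\tau(h)/(p\ln(1/\tau))$ thus lie in the same interval. Compactness gives a skill profile with $c_1^a\Phi\le\Psi\le c_2^a\Phi$. This proves the formula for $\kappa$.

**Step 3: Disjoint tails.** Put $\Psi(h)=\sum_i\Phi(e_i)h_i^p$. Lemma A.1 below shows that $\Phi$ is subadditive, so $\Phi\le\Psi$. By Ky Fan's principle $F(\cdot,N)$ is concave, so $\Phi^\alpha$ is concave by (1). Therefore
$$\Phi(h)\ge\Big(\sum_ih_i\Phi(e_i)^\alpha\Big)^p\ge K^{-a}\Psi(h),$$
and distortion at most $K$ is achievable.

Conversely, take $K$ identical domains, so that $\Phi$ is constant on the simplex. For a model with disjoint tails, Step 2 gives $\Psi=\sum_ib_ih_i^p$. Its value at the uniform mixture is at least $K^a\min_ib_i$, and its value at some vertex is $\min_ib_i$. The distortion is at least $K$. ∎

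### A.2 Finite Matrices

**Lemma A.1.** The profile of a power-law corpus is a pointwise limit of functions $\operatorname{tr}(\sum_ih_iB_i)^p$ with finite positive semidefinite matrices $B_i$. A bound on the block size carries over to these matrices.

*Proof.* Let $P_n$ project onto the top $n$ eigenvectors of $\sum_iA_i$, chosen within blocks if blocks are given. Write $H=H(h)$. The operators $P_nHP_n$ and $H^{1/2}P_nH^{1/2}$ have the same nonzero eigenvalues. Also
$$\|H-H^{1/2}P_nH^{1/2}\|=\|(I-P_n)H(I-P_n)\|=O(n^{-\alpha}).$$
Weyl's inequality gives $0\le\lambda_k(H)^p-\lambda_k(P_nHP_n)^p=O(1/n)$, uniformly in $k$. Summing over $k\le n$ yields $\operatorname{tr}(P_nHP_n)^p\sim\Phi(h)\ln n$. Take $B_i=(\ln n)^{-\alpha}P_nA_iP_n$. ∎

By this lemma and compactness, it suffices to prove our upper bounds for finite matrices.

### A.3 Tests

A *test* is a pair $(\mu_+,\mu_-)$ of nonzero, finitely supported positive measures on $\mathbb R_+^K\setminus\{0\}$ such that
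$$\int\langle h,v\rangle^pd\mu_+(h)\le\int\langle h,v\rangle^pd\mu_-(h)\qquad\text{for all }v\in\mathbb R_+^K .$$

**Lemma A.2.** For a corpus of the form (2) and a test, put $\beta=\int\Phi\,d\mu_+/\int\Phi\,d\mu_-$. For every $n\ge1$, the corpus generated by the $K^n$ vectors $x_{i_1}\otimes\dots\otimes x_{i_n}$ has $\kappa\ge\beta^{n/a}$.

*Proof.* Integrating over $v$ gives $\int\Psi\,d\mu_+\le\int\Psi\,d\mu_-$ for every skill profile. So $\Psi\le\Phi\le R\Psi$ forces $R\ge\beta$, which settles $n=1$.

In general, push $\mu_\pm^{\otimes n}$ forward under $(h^1,\dots,h^n)\mapsto h^1\otimes\dots\otimes h^n$. The quantity $\langle h^1\otimes\dots\otimes h^n,v\rangle$ is linear in each factor, with nonnegative coefficients. Replacing $\mu_+$ by $\mu_-$ one factor at a time shows that the new pair is a test. The profile of the new corpus at $h^1\otimes\dots\otimes h^n$ is $\prod_j\Phi(h^j)$, so the ratio becomes $\beta^n$. ∎

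## Appendix B: Dependence on the Number of Domains

### B.1 Proof of Theorem 4.2

We use the following case of Heinävaara (2023, Theorem 1.4 and Lemma 1.6). For positive semidefinite matrices $B_1,B_2$, there is a positive measure $\mu$ on $\mathbb R_+^2$ such that, for all $h_1,h_2\ge0$,
$$\operatorname{tr}(h_1B_1+h_2B_2)^p=p(p+1)\int(h_1v_1+h_2v_2)^p\,d\mu(v).$$
By Lemma A.1 and compactness, $\Phi$ is a skill profile. Step 1 of Appendix A.1 gives a skill model with this profile. On the open quadrant, $\Phi$ is differentiable with positive partial derivatives.

The concave function $F(\cdot,N)$ has supergradient $(L_i(h,N))_i$ at $h$, and $qN^qF\to\Phi^\alpha$.

The concave function $h\mapsto\operatorname{tr}(I-e^{-2tH(h)})$ has gradient $(2t\operatorname{Bias}_i)_i$. Its value is
$$\int_0^\infty\#\{k:\lambda_k(H(h))>\lambda\}\,2te^{-2t\lambda}\,d\lambda\sim\Gamma(a)\Phi(h)(2t)^p .$$

When concave functions converge pointwise on an open convex set to a differentiable function, their supergradients converge to its gradient (Rockafellar, 1970, Theorem 24.5). Therefore
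$$L_i\sim\frac{\partial_i(\Phi^\alpha)}{qN^q},\qquad\operatorname{Bias}_i\sim\frac{\Gamma(a)\,\partial_i\Phi}{(2t)^a}.$$
The same formulas hold for the skill model. ∎

### B.2 Proof of Theorem 4.3(1)

For $v\in\mathbb R_+^3$ and $t>0$,
$$\sum_{\emptyset\ne S\subseteq[3]}(-1)^{|S|+1}\big(1-e^{-t\sum_{i\in S}v_i}\big)=\prod_{i=1}^3(1-e^{-tv_i})\ge0 .$$
Integrating against $t^{-1-p}dt$ proves (3) for $\Psi(h)=\langle h,v\rangle^p$. The two sides of (3) thus form a test.

For the three planar vectors, the sum of two projectors has eigenvalues $3/2$ and $1/2$. The sum of all three is $\frac32I$. Hence
$$\beta=\frac{3\big((3/2)^p+(1/2)^p\big)}{3+2(3/2)^p}.$$
The numerator is at most $6$. It exceeds the denominator by $u(p)=(3/2)^p+3(1/2)^p-3$. The function $u$ is convex, with $u(1)=0$ and $u'(1)=-\frac32\ln\frac43$. It follows that
$$\ln\beta\ge1-\frac1\beta\ge\frac{u(p)}6\ge\frac a4\ln\frac43 .$$
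Apply Lemma A.2 with $n=\lfloor\log_3K\rfloor$, and add copies of a domain to reach $K$ domains. The second inequality in the theorem follows from $(4/3)^4>3$. ∎

### B.3 Proof of Theorem 4.3(2)

Let $\Phi(h)=\operatorname{tr}H(h)^p$ with $H(h)=\sum_ih_iB_i$ and all $B_i\ne0$. Work on the range of $\sum_iB_i$.

Maximize $\prod_ih_i$ over the compact set $\{\Phi\le K\}$, and rescale the $B_i$ so that the maximizer is $\mathbf 1$. Lagrange's condition and Euler's identity give $\partial_i\Phi(\mathbf 1)=p$. Equivalently, $\operatorname{tr}(B_iH(\mathbf 1)^{-a})=1$ for every $i$. We claim that
$$\sum_ih_i^p\le\Phi(h)\le K^a\Big(\sum_ih_i\Big)^p.\tag{6}$$

Concavity gives $\Phi(h)\le K$ whenever $\sum_ih_i=K$. The upper bound follows by homogeneity.

For the lower bound, continuity lets us assume $h>0$. Let $h\wedge s$ denote the coordinatewise minimum with $s>0$. Since $H(h\wedge s)\preceq sH(\mathbf 1)$,
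$$\frac d{ds}\Phi(h\wedge s)=p\sum_{i:h_i>s}\operatorname{tr}\big(B_iH(h\wedge s)^{-a}\big)\ge ps^{-a}\,\#\{i:h_i>s\}.$$
Integrating over $s$ proves (6).

Let $I=\{i:\Phi(e_i)\le K^{a/2}\}$, and let $J$ be its complement. Subadditivity, concavity, and (6) give
$$\sum_{I}h_i^p\le\Phi(h_I)\le K^{a/2}\sum_Ih_i^p,\qquad K^{a/2}\Big(\sum_Jh_i\Big)^p\le\Phi(h_J)\le K^a\Big(\sum_Jh_i\Big)^p .$$
Thus $\Psi(h)=\sum_Ih_i^p+K^{a/2}(\sum_Jh_i)^p$ satisfies $\Psi/2\le\Phi\le K^{a/2}\Psi$.

This profile has private tails on $I$ and one common tail on $J$. That form survives undoing the rescaling, and survives the limit in Lemma A.1 along a subsequence with fixed $I$. ∎

## Appendix C: The Lower Bound in Theorem 4.4

Put $\Lambda=2\alpha+1$. Norms and inner products of functions refer to standard Gaussian measure. We write $w_k$ for the degree-$k$ Hermite component of $w$, and $g$ for a standard Gaussian vector.

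### C.1 A Negative-Moment Lemma

The lemma converts a polynomial of $x$ into a statistic of the noisy point $x+g$ that is rarely much smaller.

**Lemma C.1.** For every real polynomial $w$ on $\mathbb R^d$, there is a polynomial $\omega\ge0$ such that
$$\mathbb E\,\omega(\sqrt2g)=\sum_k\Lambda^k\|w_k\|^2,$$
and, for all $x\in\mathbb R^d$ and $\delta>0$,
$$\mathbb E\big(\delta+\omega(x+g)\big)^{-q}\le\big(\delta+w(x)^2\big)^{-q}.$$

*Proof.* Let $b=2q+1$, $\mathcal D=\partial_t+\frac12\Delta$, and $u_t=e^{-t\Delta/2}w$. The exponential series terminates, and $\mathcal Du_t=0$. Define the finite sums
$$\omega_t=\sum_{k\ge0}\frac{(bt)^k}{k!}|\nabla^ku_t|^2,\qquad J_t=\sum_{k\ge0}\frac{(bt)^k}{k!}|\nabla^{k+1}u_t|^2,$$
where $|\cdot|$ is the Euclidean norm of a tensor. Then $\omega_0=w^2$. We take $\omega=\omega_1$.

If $\mathcal D\phi=0$, then $\mathcal D(\phi^2)=|\nabla\phi|^2$. Applying this to each derivative of $u_t$, and differentiating the coefficients, gives $\mathcal D\omega_t=(1+b)J_t$. Cauchy–Schwarz gives $|\nabla\omega_t|^2\le4\omega_tJ_t$. With $U_t=\delta+\omega_t$, we obtain
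$$\mathcal D(U_t^{-q})=-q(1+b)U_t^{-q-1}J_t+\tfrac{q(q+1)}2U_t^{-q-2}|\nabla\omega_t|^2\le q(2q+1-b)U_t^{-q-1}J_t=0 .$$
All derivatives of $U_t^{-q}$ grow at most polynomially. So $t\mapsto\mathbb E\,U_t(x+\sqrt t\,g)^{-q}$ is nonincreasing. Comparing $t=0$ with $t=1$ proves the inequality.

For the identity, the Hermite polynomials are $e^{-\Delta/2}$ applied to monomials. Hence $u_1(y)=\sum_n2^{n/2}w_n(y/\sqrt2)$. The tensors $\nabla^kw_n$ are orthogonal for distinct $n$, with squared norms $\frac{n!}{(n-k)!}\|w_n\|^2$. Therefore
$$\mathbb E\,\omega(\sqrt2g)=\sum_n\sum_{k\le n}\binom nkb^k2^{n-k}\|w_n\|^2=\sum_n(b+2)^n\|w_n\|^2,$$
and $b+2=\Lambda$. ∎

### C.2 Proof of Theorem 4.5

By adding a constant and letting it tend to zero, we may assume $\inf f>0$. Put
$$Z=\frac1m\sum_jf(X_j),\qquad V=\mathbb EZ^p,\qquad w(x)=\frac1m\sum_j\mathbb E\big[Z^{p/2}\mid X_j=x\big].$$

**Step 1: The function $w$ is large where $f$ is.** Apply Jensen's inequality to $s\mapsto s^{-2q}$, and recall that $pq=a$. This gives
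$$\mathbb E\big[f(g)w(g)^{-2q}\big]\le\frac1m\sum_j\mathbb E\big[f(X_j)Z^{-a}\big]=V.\tag{7}$$

**Step 2: The function $w$ is nearly smooth.** For $u\in L^2$ we have $\langle w,u\rangle=\mathbb E[Z^{p/2}\frac1m\sum_ju(X_j)]$. Mehler's formula gives $\mathbb E[u(X_j)u(X_l)]=\sum_k\gamma_{jl}^k\|u_k\|^2$, with $\gamma_{jj}=1$. By Cauchy–Schwarz,
$$\langle w,u\rangle^2\le V\sum_k(m^{-1}+\Lambda^{-k})\|u_k\|^2 .$$
Choosing $u_k=w_k/(m^{-1}+\Lambda^{-k})$ yields
$$\sum_k\min\{m,\Lambda^k\}\|w_k\|^2\le2V.\tag{8}$$

**Step 3: Transfer to the $Y_j$.** Split $w=w'+w''$, where the polynomial $w'$ contains the degrees with $\Lambda^k\le m$. Apply Lemma C.1 to $w'$ to obtain $\omega$, and set
$$\Omega=\delta+\omega(\sqrt2g_0)+\sum_jw''(Y_j)^2 .$$
By (8), $\mathbb E\Omega\le\delta+2V$.

For each $j$, the vector $\sqrt2g_0-Y_j=(g_0-g_j)/\sqrt2$ is standard Gaussian and independent of $Y_j$. Lemma C.1 and the bound $\Omega\ge w''(Y_j)^2$ therefore give
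$$\mathbb E[\Omega^{-q}\mid Y_j=x]\le\max\{|w'(x)|,|w''(x)|\}^{-2q}\le4^qw(x)^{-2q}.$$
Let $Z'=\frac1m\sum_jf(Y_j)$. By (7), $\mathbb E[Z'\Omega^{-q}]\le4^qV$. Now (4) gives
$$\mathbb E(Z')^p\le(4^qV)^p(\delta+2V)^a .$$
As $\delta\to0$, the right side tends to $8^aV$. ∎

### C.3 The Hard Corpus

**Construction.** Define $\eta$ by $d(2\eta)^p=1/300$. Let $x_1,\dots,x_K$ be an $\eta$-net of the unit sphere in $\mathbb R^d$, with $K\le(3/\eta)^d\le e^{Cd\ln d}$. Form the corpus (2).

For $x\ne0$, let $\iota(x)$ be the least index of a net point nearest to $x/|x|$. Rounding unit vectors to the net changes their second-moment matrix by at most $2\eta$ in operator norm. It therefore changes the trace of its $p$-th power by at most $1/300$.

Let $r=\lceil4\Lambda^2\ln d\rceil$. By Hoeffding's inequality, two independent uniform points of $\{\pm r^{-1/2}\}^r$ have inner product exceeding $1/\Lambda$ in absolute value with probability at most $2/d^2$. A union bound gives unit vectors $z_1,\dots,z_d\in\mathbb R^r$ with $|\langle z_j,z_l\rangle|\le1/\Lambda$ for $j\ne l$.

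Let $M$ be a $d\times r$ standard Gaussian matrix and set $X_j=Mz_j$. Take $Y_1,\dots,Y_d$ as in Theorem 4.5. Define the random mixtures
$$h^X=\frac1d\sum_je_{\iota(X_j)},\qquad h^Y=\frac1d\sum_je_{\iota(Y_j)} .$$
Theorem 4.5 with $f(x)=v_{\iota(x)}$ shows that $\big(\operatorname{Law}(h^Y),\,8^a\operatorname{Law}(h^X)\big)$ is a test.

**The profile at $h^X$.** The $X_j$ span at most $r$ dimensions. So $\Phi(h^X)\le r^a+1/300\le2r^a$.

**The profile at $h^Y$.** Let $P$ project onto $g_0^\perp$. Put $u_j=PY_j/|Y_j|=Pg_j/|g_0+g_j|$ and $W=\frac1d\sum_ju_ju_j^\top$.

Given $g_0$, the $u_j$ are independent, rotation invariant in $g_0^\perp$, and of length at most $1$. Hence
$$\mathbb E\operatorname{tr}W^2\le\frac1d+\frac1{d-1}\le\frac3d .$$
By Cauchy–Schwarz,
$$\mathbb E\operatorname{tr}W\ge\frac{(\mathbb E|Pg_1|)^2}{\mathbb E|g_0+g_1|^2}\ge\frac{2(d-1)/\pi}{2d}>\frac17 .$$
The left inequality in (4), applied to the expected sum over eigenvalues, gives $\mathbb E\operatorname{tr}W^p\ge d^a/147$. Undoing the compression and rounding to the net gives
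$$\mathbb E\Phi(h^Y)\ge\frac{d^a}{147}-\frac1{300}\ge\frac{d^a}{300}.$$

**Conclusion.** The test has ratio $\beta\ge(d/(8r))^a/600$. Lemma A.2 with $n=1$ gives $\kappa\ge\beta^{1/a}\ge cd/\ln d$.

For the last assertion of Theorem 4.4, fix $d_0$ with $cd_0/\ln d_0\ge d_0^{1-\delta}$, and let $K_0$ be the size of its net. Lemma A.2 gives corpora with $d=d_0^n$, $K=K_0^n$, and $\kappa\ge d^{1-\delta}$. ∎

## Appendix D: The Upper Bound in Theorem 4.4

By Lemma A.1 and additivity over blocks, it suffices to treat $\Phi(h)=\operatorname{tr}H^p$, where $H=\sum_ih_iB_i$ is a $d\times d$ matrix. For bounded $d$, the skill profile $(\operatorname{tr}H)^p$ suffices. We therefore assume that $n=\lfloor\frac14\log_2d\rfloor$ is large in terms of $\alpha$.

Fix a spectral decomposition of each $B_i$. Then $H=\int xx^\top d\nu(x)$ for a finitely supported measure $\nu$ on the unit sphere. This measure is linear in $h$, with nonnegative coefficients. By homogeneity we may assume that $\nu$ is a probability measure, so that $\operatorname{tr}H=1\le\Phi$.

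Define the clustering cost
$$Q_k=\inf_{\mathcal C\subset\mathbb R^d,\ |\mathcal C|\le k}\int\operatorname{dist}(x,\mathcal C)^2\,d\nu(x).$$

### D.1 Clustering and the Spectrum

**Lemma D.1.** We have $\sum_{j>k}\lambda_j(H)\le Q_k$ for every integer $k\ge1$, and $Q_{2^{n/2}}\le C\Phi^\alpha n^{-q}$.

*Proof.* Any $k$ centers span at most $k$ dimensions, which proves the first claim.

For the second, work in an eigenbasis of the range of $H$, which contains the support of $\nu$. Define $\|x\|_*^2=\Phi^{-1}\sum_j\lambda_j^{-a}x_j^2$, so that $\int\|x\|_*^2d\nu=1$. Since $\lambda_j^p\le\Phi/j$, the unit ball of this norm lies in the ellipsoid with semi-axes $\Phi^{\alpha/2}j^{-q/2}$.

For an integer $\ell\ge1$, put $\delta=\Phi^{\alpha/2}\ell^{-q/2}$. Deleting the coordinates beyond $\ell$ moves each point of the ellipsoid by at most $\delta$. Volume comparison in the remaining coordinates gives a $2\delta$-net $\mathcal N$ of the ellipsoid with
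$$|\mathcal N|\le\prod_{j\le\ell}3(\ell/j)^{q/2}\le(3e^{q/2})^\ell .$$
Choose $\ell=\lfloor cn\rfloor$ so that $|\mathcal N|\le2^{n/4}$.

Let $\mathcal C$ consist of $0$ and the sets $2^j\mathcal N$ for $1\le2^j\le2/\delta$. There are $O(\log n)$ such sets because $\Phi\ge1$. Thus $|\mathcal C|\le2^{n/2}$.

For $x$ in the support of $\nu$, put $\rho=\max\{1,\|x\|_*\}$. If $\rho\delta\ge1$, the center $0$ is within $\rho\delta$ of $x$. Otherwise choose $2^j\in[\rho,2\rho)$. Then $2^j\mathcal N$ has a point within $4\rho\delta$ of $x$. Since $\int\rho^2d\nu\le2$, the cost is at most $32\delta^2\le C\Phi^\alpha n^{-q}$. ∎

### D.2 Skills That Estimate the Clustering Cost

For each scale $\sigma\in\{1,\frac12,\frac14,\dots\}$, define a random hash $\chi_\sigma:\mathbb R^d\to\mathbb Z^n$ by
$$\chi_\sigma(x)_j=\big\lfloor\langle g_{\sigma,j},x\rangle/\sigma+U_{\sigma,j}\big\rfloor .$$
Here the $g_{\sigma,j}$ are standard Gaussian vectors and the $U_{\sigma,j}$ are uniform on $[0,1)$. For $z\in\mathbb Z^n$, let $\zeta_{\sigma,z}$ equal $2^n$ with probability $2^{-n}$, and $0$ otherwise. All these variables are independent. Set
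$$v_\sigma(x)=\zeta_{\sigma,\chi_\sigma(x)},\qquad v(x)=\sum_\sigma\sigma^2v_\sigma(x),\qquad T=\mathbb E\Big(\int v\,d\nu\Big)^p .$$
Note that $\mathbb Ev_\sigma(x)=1$. The law of $v$ does not depend on $h$, so $T$ is a skill profile.

**Lemma D.2.** $Q_{4^n}^p\le C(T+2^{-pn})$.

*Proof.* For $x$ in the support of $\nu$, let $s(x)\in[0,2]$ be the least radius whose closed ball about $x$ has mass at least $4^{-n}$. Scan the support in increasing order of $s$, and keep a point if its ball misses those already kept. At most $4^n$ points are kept, and every $x$ is within $2s(x)$ of one of them.

If $s(x)>0$, let $\sigma(x)$ be the scale in $(s(x)/4,s(x)/2]$. Integrating over these $x$, put
$$Z=\int\sigma(x)^2v_{\sigma(x)}(x)\,d\nu,\qquad m=\mathbb EZ=\int\sigma(x)^2d\nu .$$
Then $Q_{4^n}\le64m$ and $T\ge\mathbb EZ^p$.

Suppose $x,x'$ have the same scale $\sigma$ and $|x-x'|\ge s(x)\ge2\sigma$. A hash coordinate can agree only if $|\langle g_{\sigma,j},x-x'\rangle|<\sigma$, which has probability below $1/2$. So the full hashes agree with probability at most $2^{-n}$. Different scales are independent. In all cases,
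$$\mathbb E\big[v_{\sigma(x)}(x)\,v_{\sigma(x')}(x')\big]\le2+2^n\,\mathbf 1\{|x-x'|<s(x)\}.$$
The open ball of radius $s(x)$ about $x$ has mass at most $4^{-n}$, and $\sigma(x')\le1$. Hence $\mathbb EZ^2\le2m^2+2^{-n}m$.

If $m\ge2^{-n}$, then (4) gives $\mathbb EZ^p\ge3^{-a}m^p$. Otherwise $m^p\le2^{-pn}$. ∎

**Lemma D.3.** $T\le C\big(Q_{2^{n/2}}^p+2^{-an/8}\big)$.

*Proof.* Let $\xi$ be standard normal and let $U$ be independent and uniform on $[0,1)$. By dominated convergence, there is $\theta=\theta(\alpha)>0$ such that
$$\mathbb E\,12^{\,q|\lfloor U+s\xi\rfloor|}\le2^{q/8}\qquad\text{for all }0\le s\le\theta.\tag{9}$$
Fix $\mathcal C$ with $|\mathcal C|\le2^{n/2}$, and write $\delta(x)=\operatorname{dist}(x,\mathcal C)$. We split the scales in $v(x)$ at $\delta(x)/\theta$, and use subadditivity of the $p$-th power.

*Fine scales.* The terms with $\theta\sigma<\delta(x)$ have total mean at most $C\delta(x)^2$. By Jensen's inequality, they contribute at most $C(\int\delta^2d\nu)^p$ to $T$.

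*Coarse scales.* Let $\nu_\sigma$ be the restriction of $\nu$ to $\{\delta\le\theta\sigma\}$. Let $m_z$ be the $\nu_\sigma$-mass hashed to $z$ by $\chi_\sigma$. Since $\mathbb E\zeta_{\sigma,z}^p=2^{-an}$,
$$\mathbb E\Big(\int v_\sigma\,d\nu_\sigma\Big)^p\le2^{-an}\,\mathbb E\sum_zm_z^p .$$
Put $\Omega(z)=\sum_{y\in\mathcal C}12^{-\|z-\chi_\sigma(y)\|_1}$. Then
$$\sum_z\Omega(z)\le2^{n/2}(13/11)^n\le2^{3n/4}.$$

Each $x$ in the support of $\nu_\sigma$ has a center $y$ with $s=|x-y|/\sigma\le\theta$. The coordinates of $\chi_\sigma(x)-\chi_\sigma(y)$ are independent copies of $\lfloor U+s\xi\rfloor$. By (9), $\mathbb E\,\Omega(\chi_\sigma(x))^{-q}\le2^{qn/8}$. Now (4) gives
$$\mathbb E\sum_zm_z^p\le2^{an/8}\,2^{3an/4}.$$
The coarse scales therefore contribute at most $2^{-an/8}\sum_\sigma\sigma^{2p}\le C2^{-an/8}$. Take the infimum over $\mathcal C$. ∎

### D.3 Proof of the Main Theorem

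Define the skill profile $\Psi=(\operatorname{tr}H)^p+n^aT$. Lemmas D.1 and D.3 give
$$\Psi\le1+Cn^a\big(\Phi n^{-a}+2^{-an/8}\big)\le C\Phi .$$
Conversely, split the eigenvalues of $H$ after the first $4^n\le\sqrt d$. Lemmas D.1 and D.2 give
$$\Phi\le d^{a/2}+d^aQ_{4^n}^p\le d^{a/2}+Cd^a2^{-pn}+Cd^aT\le C(d/n)^a\,\Psi .$$
Proposition 4.1 now gives $\kappa\le Cd/n\le Cd/\ln d$. Together with Appendix C, this proves Theorem 4.4. ∎

## Appendix E: Proof of Theorem 5.1

Use the net and the map $\iota$ from Appendix C.3. This time let $r=\lceil3\ln^2d\rceil$. Let $M$ be a $d\times r$ standard Gaussian matrix, and let $z$ be uniform on $\{\pm r^{-1/2}\}^r$. Define two random mixtures:

- $h^M$ is the conditional law of $\iota(Mz)$ given $M$;
- $h^g=\frac1d\sum_{j=1}^de_{\iota(g_j)}$, with independent standard Gaussian vectors $g_j$.

**Step 1: The true profiles.** As before, $\Phi(h^M)\le2r^a$. The matrix $W=\frac1d\sum_jg_jg_j^\top/|g_j|^2$ has trace $1$ and satisfies $\mathbb E\operatorname{tr}W^2\le2/d$. By Markov's inequality and (4), with probability at least $1/2$,
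$$\Phi(h^g)\ge(d/4)^a-1/300\ge d^a/5 .$$

**Step 2: An inequality for each skill.** We claim that, for all $v\in\mathbb R_+^K$ and $\lambda>0$,
$$\mathbb E\min\{\langle h^g,v\rangle,\lambda\}\le4\,\mathbb E\min\{\langle h^M,v\rangle,\lambda\}.\tag{10}$$
By scaling, take $\lambda=1$. Put $f(x)=\min\{v_{\iota(x)},d\}$, $u=f/\max\{1,\mathbb Ef(g)\}$, and $m=\mathbb Eu(g)\le1$. Truncating $v$ at $d$ does not change the left side of (10), so that side is at most $m$.

Let $Z=\mathbb E_z\,u(Mz)$. Then $Z\le\langle h^M,v\rangle$ and $\mathbb EZ=m$. For standard Gaussian vectors $g,g'$ with cross-covariance $\rho I$, hypercontractivity (Nelson, 1973) states that $\mathbb E[u(g)u(g')]\le\|u\|_{1+|\rho|}^2$. Since $0\le u\le d$ and $m\le1$, this is at most $d^{2|\rho|}m$.

For independent $z,z'$, the correlation $\rho=\langle z,z'\rangle$ is an average of $r$ independent signs. Hence
$$\mathbb EZ^2\le m\,\mathbb E\,d^{2|\rho|}\le2m\,e^{2\ln^2d/r}\le4m .$$
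The pointwise bound $\min\{Z,1\}\ge Z/2-Z^2/16$ gives $\mathbb E\min\{Z,1\}\ge m/4$. This proves (10).

**Step 3: Two model sizes.** Fix any $R>\max_h\widehat F(h,N)/F(h,N)$. Put $\ell=R\max_MF(h^M,N)$ and $\lambda=\ell/N$. Summing (10) over the skills and using (5),
$$\mathbb E\,G(h^g,\lambda)\le4(\ell+\lambda N)=8\ell .$$
Equation (5) also gives $G(h,\lambda)\ge\min\{\widehat F(h,32N),32\ell\}$. By Markov's inequality, $\widehat F(h^g,32N)<32\ell$ with probability at least $3/4$. Together with Step 1, some realization $h$ of $h^g$ satisfies
$$\widehat F(h,32N)<32\ell,\qquad\Phi(h)\ge d^a/5 .$$

The mixtures $h^M$ and $h^g$ take finitely many values. For $N\ge N_0(\alpha,d)$, the loss formula in (1) is therefore accurate within a factor of two for all of them. It follows that
$$\frac{\widehat F(h,32N)}{F(h,32N)}\le CR\Big(\frac{2r^a}{d^a/5}\Big)^\alpha\le CR\Big(\frac{\ln^2d}d\Big)^{\alpha-1}.$$
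Letting $R$ decrease to $\max_h\widehat F(h,N)/F(h,N)$ completes the proof. ∎
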